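# Adversarial Examples from Pseudo-Random Generators, for Every Spread Distribution and Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Bubeck, Lee, Price and Razenshteyn (arXiv:1811.06418) proposed a classification task that is hard to learn although it admits a maximally robust classifier. That task and its successors use specially designed data. We determine how far the phenomenon extends to data that one does not get to design.

Take any task on $\mathbb R^n$ in which one class gives mass at most $2^{-k}$ to every Euclidean ball of radius $\Delta$, where $\log n\ll k\le n$. We prove the following.

(i) If one-way functions exist, the task is computationally indistinguishable from one with an efficient classifier that tolerates perturbations of any prescribed size $o(\Delta\sqrt{k/n})$. Under a sparse LPN assumption, and for $k\ge n^{\Omega(1)}$, the size is $\Omega(\Delta\sqrt{k/n})$.

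(ii) For $k$ linear in $n$ and $\Delta$ comparable to the diameter, the same holds in every norm. Under sparse LPN the classifier is then maximally robust.

(iii) The radius $\Delta\sqrt{k/n}$ is optimal up to a constant factor, unconditionally.

## 1 Introduction

Background on computational explanations of adversarial examples can be found in [9] and in its sequel [8], which we call BLPR. The aim of this note is to show that such an explanation is consistent with the samples of *every* data distribution of sufficient entropy, and to find the perturbation size up to which this is true.

We first recall the setting. A task is a pair $(\mathcal D_0,\mathcal D_1)$ of distributions on $\mathbb R^n$. A classifier $f:\mathbb R^n\to\{0,1\}$ is *$\varepsilon$-robust* if
$$\mathbb P_{X\sim\mathcal D_b}\big(f(z)=b\text{ for all }z\in B(X,\varepsilon)\big)\ge 0.99\qquad(b=0,1),\tag{1}$$
where $B(x,\varepsilon)$ is the closed ball of the norm under consideration. It is *maximally robust* if $\varepsilon$ is a constant fraction of the diameters of the supports. Short of a better algorithm being found, [8, 9] list these reasons why robust learning might fail:

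- **1.** There is no robust classifier.
- **1′.** There is none that can be evaluated efficiently.
- **2.** Finding one takes too many samples.
- **3.** Few samples suffice, but finding one takes too much time.

BLPR support hypothesis 3 by taking $\mathcal D_0$ uniform on the hypercube and $\mathcal D_1$ the output of a trapdoor pseudo-random generator. Degwekar, Nakkiran and Vaikuntanathan [12] observed that the trapdoor is only known to handle a constant number of bit flips. They obtained efficient maximally robust classifiers from any one-way function by placing both classes inside an error-correcting code. Such examples leave room for an objection: the data are artificial, and perhaps one can check from samples that real data fall under hypothesis 1 instead.

Our main contribution is that no efficient check can do this. Call a distribution *$(k,\Delta)$-spread* if every ball of radius $\Delta$ has mass at most $2^{-k}$. Let $\mu_0$ be arbitrary and let $\mu_1$ be $(k,\Delta)$-spread. Neither needs to be efficiently samplable. We leave $\mu_0$ untouched and replace $\mu_1$ by an indistinguishable distribution inside its support. The new task has an efficient classifier of Euclidean radius about $\Delta\sqrt{k/n}$ (Theorem 3.5). For bounded data with linear entropy, every norm allows a radius about as large as the diameter (Theorem 4.2). The factor $\sqrt{k/n}$ cannot be improved (Theorem 5.1). In these statements "about" means up to an arbitrarily slowly growing factor under BLPR's assumption, or any one-way function, and up to a constant factor under a sparse LPN assumption.

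The closest constructions come from watermarking. Christ and Gunn [10] introduced pseudorandom codes and planted them in the output of autoregressive models, and Gunn, Zhao and Song [17] planted them in Gaussian latent vectors. Both use the generator of the data. Condition (1) also allows the perturbation to depend on the secret key. Codes tolerating a constant rate of such errors were built in [11] from the permuted codes conjecture. Constant error rates cannot be obtained from one-way functions in a black-box way [13], which is why we use two assumptions.

Our two codes adapt those of [14] and [10], with the decoder of [4]. The new steps are the passage from an arbitrary spread distribution and norm to the hypercube, a security proof that tolerates the inefficiency of this passage, and the matching limit on the radius.

Section 2 is a warm-up that ignores the cost of the classifier. Section 3 treats the Euclidean norm, Section 4 general norms, and Section 5 optimality.

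## 2 A warm-up with inefficient classifiers

All objects are sequences indexed by $n$, which is large. *Negligible* means $n^{-\omega(1)}$. We write $|\cdot|$ for the Euclidean norm, $d_H$ for Hamming distance and $H$ for binary entropy, and $\log$ is to base 2.

*Efficient* means computable by a Boolean circuit of polynomial size, and all hardness assumptions are against circuits. A circuit of size $S$ may read the digits $\lfloor 2^{-j}x_i\rfloor\bmod 2$, $|j|\le S$, of its real inputs. To keep bit lengths polynomial, all distributions lie in the Euclidean ball of radius $2^n$, we have $\Delta\ge2^{-n}$, and all norms are within a factor $2^n$ of $|\cdot|$.

**Definition 2.1.** A *twin* of $\mu$ is a distribution $\mathcal D^\kappa$ that depends on a random key $\kappa$, is supported inside the support of $\mu$, and has the following property. No efficient circuit distinguishes polynomially many samples of $\mathcal D^\kappa$, all with the same key, from samples of $\mu$ with non-negligible advantage.

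A task $(\mu_0,\mu_1)$ *hides an $\varepsilon$-robust classifier* if $\mu_1$ has a twin such that, for every $\kappa$, the task $(\mu_0,\mathcal D^\kappa)$ has an $\varepsilon$-robust classifier of size at most a fixed polynomial.

Without the size bound this is easy in any norm. Let $\mu_1$ be $(k,\Delta)$-spread with $k=\omega(\log n)$. Take as key a list of $\lceil 2^{k/2}\rceil$ samples of $\mu_1$, and let $\mathcal D^\kappa$ be uniform on the list. Polynomially many draws almost never repeat an index, so this is a twin. Any fixed point is within $\Delta$ of the list with probability $O(2^{-k/2})$. Hence, for all but a negligible fraction of keys, the indicator of the $\Delta/2$-neighborhood of the list is $\Delta/2$-robust.

This classifier is a table of superpolynomial size, so the example speaks only to hypotheses 1′ and 2. For hypothesis 3 we need a small circuit, even though $\mu_1$ may have no short description.

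## 3 Adversarial examples and spread distributions

The idea is to extract from each data point a bit string that is nearly uniform and changes little under perturbation. We then condition that string to be close to a pseudorandom codeword.

An *$(\varepsilon,\delta,m)$-quantizer* for $(\mu_0,\mu_1)$ is an efficient map $Q:\mathbb R^n\to\{0,1\}^m$ together with random pairs $(X_b,U_b)\in\mathbb R^n\times\{0,1\}^m$ for $b=0,1$. We require that $X_b\sim\mu_b$, that $U_1$ is uniform, and that except with negligible probability
$$d_H(Q(z),U_b)\le4\delta m\quad\text{for all }z\in B(X_b,\varepsilon).\tag{2}$$

A *$(\delta,m)$-code* is a random key $\kappa$, a distribution $P_\kappa$ on $\{0,1\}^m$ and a test $T_\kappa$ of fixed polynomial size, with three properties.

- **(C1)** Except with negligible probability over $\kappa$ and $Y\sim P_\kappa$, the test accepts every word within distance $4\delta m$ of $Y$.
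- **(C2)** Except with negligible probability over $\kappa$ and an independent uniform $U$, it rejects every word within distance $4\delta m$ of $U$.
- **(C3)** Let $W$ be any randomized map from $\{0,1\}^m$ to $\mathbb R^n$ that does not depend on $\kappa$. Then polynomially many samples of $W(Y)$, with a common key, are computationally indistinguishable from samples of $W(U)$.

Property (C3) asks for more than pseudorandomness, because $W$ may have unbounded complexity.

**Lemma 3.1.** *If a task has an $(\varepsilon,\delta,m)$-quantizer and a $(\delta,m)$-code exists, then the task hides an $\varepsilon$-robust classifier.*

*Proof.* Let $W(w)$ be a sample of $X_1$ conditioned on $U_1=w$. Add a uniform string $v$ to the key. Let $\mathcal D^{\kappa,v}$ be the law of $W(Y\oplus v)$ for $Y\sim P_\kappa$, and put $f(z)=T_\kappa(Q(z)\oplus v)$.

For each $v$ we have $W(U\oplus v)\sim\mu_1$. Given a distinguisher, fix the $v$ that is best for it and apply (C3) to $W(\cdot\oplus v)$. This shows that $\mathcal D^{\kappa,v}$ is a twin.

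Averaged over the key, the pair $(W(Y\oplus v),Y\oplus v)$ has the law of $(X_1,U_1)$. So (2) and (C1) show that $f$ has negligible expected robust error on $\mathcal D^{\kappa,v}$. The string $U_0\oplus v$ is uniform and independent of $\kappa$, so (2) and (C2) show the same on $\mu_0$. By Markov's inequality, the keys for which (1) fails have negligible probability. We discard them, which changes every advantage negligibly. ∎

We now build the quantizer. The periodic rounding below is Boufounos's universal quantization [5]. We use three standard facts.

- Sets $E,E'\subset\{0,1\}^m$ at distance at least $r$ satisfy $\nu(E)\nu(E')\le e^{-r^2/m}$, where $\nu$ is the uniform measure [20].
- An $m\times n$ standard Gaussian matrix with $m\le n$ has operator norm at most $3\sqrt n$, except with probability $e^{-n/2}$.
- By Strassen's theorem [24], any law $p$ on $\{0,1\}^m$ can be coupled with $\nu$ so that the distance exceeds $r$ with probability at most $\max_E\,[p(E)-\nu(E^{r})]$. Here $E^r$ is the $r$-neighborhood of $E$.

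**Lemma 3.2.** *Let $\mu_1$ be $(k,\Delta)$-spread in the Euclidean norm. Let $m\le\min(k,n)$, $\delta\le1/4$ and $\delta^2m=\omega(\log n)$. For every $\mu_0$, the task $(\mu_0,\mu_1)$ has an $(\varepsilon,\delta,m)$-quantizer with $\varepsilon=\frac16\delta^3\Delta\sqrt{m/n}$.*

*Proof.* Let $G$ be an $m\times n$ standard Gaussian matrix and let $u$ be uniform in $[0,2)^m$. Put
$$a(x)=\frac{Gx}{\delta\Delta}+u,\qquad y(x)=\lfloor a(x)\rfloor\bmod2 .$$
Call $x$ *stable* if at most $2\delta m$ coordinates of $a(x)$ lie within $\delta/2$ of an integer. By Hoeffding's inequality, a fixed $x$ is unstable with probability at most $e^{-2\delta^2m}$.

Suppose $|x-x'|>\Delta$. Then $\tau=a_i(x)-a_i(x')$ is a centered Gaussian of variance at least $\delta^{-2}$. Given $\tau$, the probability that $y_i(x)=y_i(x')$ is
$$1-\operatorname{dist}(\tau,2\mathbb Z)=\frac12+\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos\pi j\tau}{j^2}.$$
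Its expectation is at most $\frac12(1+e^{-\pi^2/(2\delta^2)})\le\frac12(1+\delta^2/4)$, and different coordinates are independent.

Let $p$ be the law of $y(X)$ for $X\sim\mu_1$, and let $\chi=2^m\sum_wp(w)^2$. Two independent samples of $\mu_1$ are within $\Delta$ with probability at most $2^{-k}$. Therefore
$$\mathbb E\chi\le2^{m-k}+(1+\delta^2/4)^m\le2e^{\delta^2m/4}.$$
By Markov's inequality we can fix $G,u$ such that $\|G\|_{\rm op}\le3\sqrt n$, $\chi\le8e^{\delta^2m/4}$, and the unstable points have mass at most $4e^{-2\delta^2m}$ under both $\mu_0$ and $\mu_1$.

Consider a set $E\subset\{0,1\}^m$. If $\nu(E)\le e^{-\delta^2m/2}$, Cauchy–Schwarz gives $p(E)\le\sqrt{\chi\,\nu(E)}\le3e^{-\delta^2m/8}$. Otherwise concentration gives $\nu(E^{\delta m})\ge1-e^{-\delta^2m/2}$. Strassen's theorem thus couples $X_1\sim\mu_1$ with a uniform $U_1$ so that $d_H(y(X_1),U_1)\le\delta m$ except with negligible probability. For $X_0\sim\mu_0$ put $U_0=y(X_0)$.

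The circuit $Q$ computes a dyadic vector $a'$ with $|a'-a(z)|\le\delta^2\sqrt m/2$ and outputs $\lfloor a'\rfloor\bmod2$. If $|z-x|\le\varepsilon$, then $|a'-a(x)|\le\delta^2\sqrt m$. So at most $4\delta^2m\le\delta m$ coordinates move by $\delta/2$ or more. For stable $x$ this gives $d_H(Q(z),y(x))\le3\delta m$, and (2) follows. ∎

Our first code is the block construction of Ghentiyala and Guruswami [14], with an independent key for each output bit and a test suited to worst-case errors.

**Lemma 3.3.** *Assume one-way functions exist. If $\delta=o(1)$ and $\omega(\log n)\le k\le n$, there is a $(\delta,m)$-code for some $m\in[k/2,k]$.*

*Proof.* Put
$$\ell=\Big\lfloor\min\Big\{\frac k2,\frac{\log n}{2H(8\delta)}\Big\}\Big\rfloor=\omega(\log n),\qquad L=\Big\lfloor \frac{k}{2\ell}\Big\rfloor,\qquad m=2\ell L.$$
Pseudorandom functions exist by [15, 18]. The key consists of maps $F_1,\dots,F_L:\{0,1\}^\ell\to\{0,1\}^\ell$. Each of their $L\ell$ output bits is an independently keyed pseudorandom function with security parameter $n$. A codeword consists of the $L$ blocks $(r_j,F_j(r_j))$, with independent uniform $r_j$.

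The test accepts if at least half of the blocks are within distance $16\delta\ell$ of the graph of the corresponding $F_j$. Exhaustive search examines at most $2^{2\ell H(8\delta)}\le n$ words per block.

A total of $4\delta m=8\delta\ell L$ errors puts more than $16\delta\ell$ errors in fewer than half of the blocks, which proves (C1).

A uniform block is within $\ell/10$ of the graph with probability at most $2^{-\ell+2\ell H(1/20)}\le2^{-\ell/3}$. If no block is that close, acceptance requires at least $\frac L2(\frac{\ell}{10}-16\delta\ell)>4\delta m$ changes. This proves (C2).

For (C3), write $q=\mathrm{poly}(n)$ codewords as the rows of a matrix. Replace its pseudorandom columns by uniform ones, one at a time. If (C3) fails, some step has non-negligible advantage. The $q$ inputs to the function in that column are distinct except with probability $q^22^{-\ell}$. By averaging, fix everything outside that column so that these inputs are distinct and the advantage remains non-negligible.

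Each row now has only two possible values. Draw an output of $W$ for each of these $2q$ values and, by averaging again, fix these outputs. Store in a table the digits that the distinguisher reads. The result is a polynomial-size circuit that tells the values of a pseudorandom function at $q$ distinct points from uniform bits, a contradiction. ∎

To make $\delta$ constant we use learning parity with noise (LPN), with sparse equations.

**Assumption (sparse LPN).** *There is $\eta\in(0,1/2)$ such that the following holds for every constant $C$ and all large $d$. Let $s$ be uniform in $\mathbb F_2^{d^2}$. Take $2^{Cd}$ independent pairs $(r,\langle r,s\rangle+e)$, where $r$ is a sum of $d$ random standard basis vectors and $e\sim\mathrm{Ber}(\eta)$. No circuit of size $d^{Cd}$ distinguishes them, with advantage $2^{-Cd}$, from pairs whose last bit is uniform.*

Sparse LPN goes back to [2], but it is usually assumed with smaller sparsity and polynomially many samples. We know no reduction from that regime, or from dense LPN, to this one. The fastest attacks we know, in the style of [3], take time $2^{d^{2-o(1)}}$, whereas the assumption concerns time $2^{O(d\log d)}$. Sparsity is used only to keep the table in the proof of (C3) small.

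**Lemma 3.4.** *Assume sparse LPN, and put $\rho=\frac12-\eta$ and $\delta=\rho/100$. If $n^{\Omega(1)}\le m\le n$, there is a $(\delta,m)$-code.*

*Proof.* Let $d=\lceil\log n\rceil$. The key is a uniform matrix $M\in\mathbb F_2^{m\times d^2}$ with rows $M_i$. A codeword is $Y=Mr+e$, with $r$ as in the assumption and $e\sim\mathrm{Ber}(\eta)^m$.

Write $\beta(w)=\frac1m\sum_i(-1)^{w_i}$ and $\lambda=m^{-1/4}$. By Hoeffding's inequality and a union bound, the following hold except with negligible probability:
$$|\beta(Ms)|\le\lambda\ \ (s\ne0),\qquad|\beta(U+Ms)|\le\delta\ \ (\text{all }s),\qquad\beta(e)\ge2\rho-\delta.$$
Let $t$ be the least even integer with $2^{d^2}\le m^{t/16}$, so that $t=\Theta(\log n)$. We use the statistic of Bogdanov, Chatterjee, Li and Vasudevan [4], an analogue of that of Aharonov and Regev [1]:
$$\varphi(w)=\frac{\sum_s\beta(w+Ms)^t}{\sum_s\beta(Ms)^t}=\mathbb E\Big[(-1)^{w_{i_1}+\dots+w_{i_t}}\ \Big|\ M_{i_1}+\dots+M_{i_t}=0\Big].$$
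Here the indices $i_1,\dots,i_t$ are independent and uniform, and the identity follows by expanding the powers and summing over $s$. The denominator lies in $[1,2]$.

If $w$ is within $4\delta m$ of $Y$, then $\beta(w+Mr)\ge2\rho-9\delta\ge\rho$. Hence $\varphi(w)\ge\rho^t/2$.

If $w$ is within $4\delta m$ of $U$, then $\beta_s:=\beta(w+Ms)$ satisfies $|\beta_s|\le\rho/10$ for all $s$. Let $J=\{s:\beta_s^2\ge2\lambda\}$. The unit vectors $(-1)^{Ms}/\sqrt m$ have pairwise inner products at most $\lambda$ in absolute value. Bounding the norm of the Gram matrix of those indexed by $J$ gives
$$\sum_{s\in J}\beta_s^2\le1+\lambda|J|\le1+\frac12\sum_{s\in J}\beta_s^2 .$$
So this sum is at most 2, and
$$\varphi(w)\le2(\rho/10)^{t-2}+m^{t/16}(2\lambda)^{t/2}\le\rho^t/8.$$

By Hoeffding's inequality and a union bound over $w$, some list of $O(m\rho^{-2t})=\mathrm{poly}(n)$ tuples $(i_1,\dots,i_t)$ estimates $\varphi$ within $\rho^t/8$ at all $2^m$ words. The test stores this list and accepts when the estimate exceeds $\rho^t/3$. This proves (C1) and (C2).

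For (C3), take $q$ codewords and compare the hybrids in which the first $j-1$, respectively $j$, coordinates come from the code and the rest are uniform. Fix $M_1,\dots,M_{j-1}$, the noise in the first $j-1$ coordinates, and all coordinates after the $j$-th. Each word is then determined by its vector $r$ and its $j$-th bit. This pair is a sparse LPN sample with secret $M_j$ in one hybrid and has a uniform last bit in the other.

The pair takes at most $2d^{2d}$ values. As before, fix and tabulate an output of $W$ for each of the $q$ words and each value of its pair. The table has size $d^{O(d)}$. Since $q\le2^{O(d)}$, an advantage of $1/\mathrm{poly}(n)=2^{-O(d)}$ contradicts the assumption. ∎

**Theorem 3.5.** *Let $\mu_0$ be arbitrary, and let $\mu_1$ be $(k,\Delta)$-spread in the Euclidean norm, with $\omega(\log n)\le k\le n$.*

1. *If one-way functions exist, then $(\mu_0,\mu_1)$ hides an $\varepsilon$-robust classifier for every $\varepsilon=o(\Delta\sqrt{k/n})$.*
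2. *Under sparse LPN, if $k\ge n^{\Omega(1)}$, it hides one for $\varepsilon=c\,\Delta\sqrt{k/n}$, where $c>0$ depends only on $\eta$.*

*Proof.* For the first part, let $\delta\to0$ so slowly that $\delta^2k=\omega(\log n)$ and $\frac16\delta^3\Delta\sqrt{k/(2n)}\ge\varepsilon$. Combine Lemmas 3.1, 3.2 and 3.3. For the second part, take $m=\lfloor k\rfloor$ and use Lemma 3.4 in place of Lemma 3.3. ∎

The family of tasks $(\mu_0,\mathcal D^\kappa)$ therefore has these properties.

- **a.** Its robust sample complexity is polynomial, by a union bound over circuits.
- **b.** Each task in it has an efficient $\varepsilon$-robust classifier.
- **c.** Any efficient experiment, such as training a model, attacking it and measuring its accuracy, succeeds on a random task of the family with the same probability as on $(\mu_0,\mu_1)$, up to a negligible error. (The samples of $\mu_0$ can be hard-wired into a distinguisher.) So no efficient and sound test on samples can certify hypothesis 1 or 1′ for $(\mu_0,\mu_1)$ at radius $\varepsilon$.
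- **d.** If $\mu_0=\mu_1$, every efficient learner has expected accuracy negligibly close to $1/2$. If the two differ only in a small dummy coordinate carrying the label, as in [9], ordinary learning is trivial, while erasing that coordinate brings every efficient learner back to chance.

The twins are not claimed to be efficiently samplable, and the hardness obtained is only superpolynomial.

In BLPR's own setting, where $\mu_0=\mu_1$ is uniform on $\{0,1\}^n$, more is true. Coordinatewise rounding is a $(\sqrt{\delta n},\delta,n)$-quantizer with $U_b=X_b$. The twin is then efficiently samplable and no tables are needed, so $r$ may be uniform in Lemma 3.4. Dense LPN with $2^{\omega(d)}$ hardness in dimension $d^2$, as assumed in [10], thus gives a uniform-versus-pseudorandom task with an efficient maximally robust classifier.

## 4 Adversarial examples and arbitrary norms

Now let $\|\cdot\|$ be any norm, with unit ball $K$ and polar body $K^\circ$. Classifiers may use oracle gates that evaluate the norm. For an efficiently computable norm they are ordinary circuits.

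The idea is to map the data into Euclidean space so that small perturbations stay small and a constant fraction of the entropy survives. Our map is the gradient of a log-Laplace transform, a device used by Klartag [19] and in the entropic barrier of Bubeck and Eldan [7].

Let $B_2$ be the Euclidean unit ball, and let $N(A,A')$ be the number of translates of $A'$ needed to cover $A$. We use three results from convex geometry.

- **Regular position** (Pisier [22, Chapter 7]). There is an absolute $C_0\ge1$ such that, after a linear change of coordinates, each of $N(K,tB_2)$, $N(B_2,tK)$ and $N(B_2,tK^\circ)$ is at most $2^{C_0n/t}$ for all $t\ge1$.
- **Brascamp–Lieb** [6]. A density proportional to $e^{-n|\theta|^2/2}$ times a log-concave function has covariance at most $I/n$.
- **Steiner's formula** and monotonicity of mixed volumes [23]. If a compact convex set $V$ lies in a Euclidean ball of radius $t$, then for all $s>0$,
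$$F_V(s):=\frac{\operatorname{vol}(V+sB_2)}{\operatorname{vol}(sB_2)}=\sum_{j=0}^na_js^{-j},\qquad0\le a_j\le\binom njt^j.\tag{3}$$

**Lemma 4.1.** *For each $\alpha\in(0,1]$ there is $c_\alpha>0$ with the following property. Let $\mu$ be $(\alpha n,\alpha)$-spread, with support of diameter at most 1, both in the norm $\|\cdot\|$. Then there is a map $\Psi:\mathbb R^n\to B_2$ such that:*

1. *$|\Psi(x)-\Psi(x')|\le2\sqrt{\|x-x'\|}$ for all $x,x'$;*
2. *the image of $\mu$ under $\Psi$ is $(\alpha n/4,c_\alpha)$-spread in the Euclidean norm;*
3. *$\Psi$ can be evaluated efficiently to within $1/n$.*

*Proof.* Translate so that $\mu$ is supported in $K$, and pass to regular position. Put $\Theta=K^\circ\cap B_2$. By symmetry and the Brunn–Minkowski inequality, no translate of $K^\circ$ meets $B_2$ in more volume than $K^\circ$ does. Hence $\operatorname{vol}\Theta\ge2^{-C_0n}\operatorname{vol}B_2$. Define
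$$\psi(x)=\frac1n\ln\int_\Theta e^{n\langle x,\theta\rangle-n|\theta|^2/2}\,d\theta,\qquad\Phi=\nabla\psi,\qquad\Psi(x)=\Phi\Big(\frac{x}{\max(1,\|x\|)}\Big).$$
Let $p_x$ be the probability density on $\Theta$ proportional to the integrand. Then $\Phi(x)\in\Theta$ is its mean, and $\nabla^2\psi(x)=n\operatorname{Cov}(p_x)$. By Brascamp–Lieb, $0\prec\nabla^2\psi\preceq I$. So $\Phi$ is injective and 1-Lipschitz in the Euclidean norm.

*Perturbations.* Put $D(x,x')=\psi(x)-\psi(x')-\langle\Phi(x'),x-x'\rangle$. Since $\psi$ is convex with 1-Lipschitz gradient,
$$\tfrac12|\Phi(x)-\Phi(x')|^2\le D(x,x'),\qquad D(x,x')+D(x',x)=\langle\Phi(x)-\Phi(x'),x-x'\rangle.\tag{4}$$
As $\Phi$ takes values in $K^\circ$, this gives $|\Phi(x)-\Phi(x')|^2\le2\|x-x'\|$. The radial retraction onto $K$ is 2-Lipschitz for $\|\cdot\|$, which proves part 1.

*Volume.* If $x\in K+B_2$, then $|\langle x,\theta\rangle|\le2$ on $\Theta$, so $\sup p_x\le e^{5n}/\operatorname{vol}\Theta$. The differential entropy of $p_x$ is at least $-\ln\sup p_x$, and at most that of the Gaussian with the same covariance. Thus
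$$\det\big(2\pi e\operatorname{Cov}(p_x)\big)\ge(\sup p_x)^{-2}.$$
Since $\operatorname{vol}B_2\ge n^{-n/2}$, there is an absolute $c_0>0$ such that
$$\det\nabla\Phi(x)\ge c_0^n\quad\text{on }K+B_2.\tag{5}$$

*Entropy.* Put $t=4C_0/\alpha$ and $r=\alpha/t$. Then $K$ is covered by at most $2^{\alpha n/4}$ Euclidean balls of radius $t$. Also, a Euclidean ball of radius $r$ is covered by at most $2^{\alpha n/4}$ translates of $\alpha K$, so it has $\mu$-mass at most $2^{-3\alpha n/4}$.

Suppose that some Euclidean ball of radius $c$ has mass more than $2^{-\alpha n/4}$ under the image of $\mu$. Intersect its preimage with $K$ and with a suitable ball of radius $t$. This gives a set of mass more than $2^{-\alpha n/2}$. A maximal $r$-separated subset $E$ of that set has more than $2^{\alpha n/4}$ points. Let $V\subset K$ be the convex hull of $E$.

Fix $x_0\in E$, and recall that $\Psi=\Phi$ on $K$. By (4), $D(x,x_0)\le4ct$ for $x\in E$. By convexity of $D(\cdot,x_0)$ the same holds on $V$. Put $s=\sqrt{8ct}$, and take $c$ small enough that $s\le r/2$. By (4) again, $\Phi$ maps $V$ into the ball of radius $s$ around $\Phi(x_0)$. It therefore maps $V+sB_2$ injectively into the ball of radius $2s$. Now (5) yields
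$$F_V(s)\le(2/c_0)^n.\tag{6}$$

On the other hand, the balls of radius $r/2$ around the points of $E$ have disjoint interiors, so $F_V(r/2)\ge2^{\alpha n/4}$. Choose $\gamma\in(0,1/2)$, depending only on $\alpha$, such that $H(\gamma)+\gamma\log(2t/r)\le\alpha/8$. The terms of (3) with $j\le\gamma n$ contribute at most $2^{\alpha n/8}$ to $F_V(r/2)$. The remaining terms thus contribute at least 1, and so
$$F_V(s)\ge\Big(\frac r{2s}\Big)^{\gamma n}.$$
For $c$ small enough in terms of $\alpha$, this contradicts (6). Part 2 follows.

*Computation.* Taking $t=2C_0n$ in Pisier's bounds shows that $K$ and $B_2$ agree up to a factor $O(n)$. So polynomially many bits suffice for the change of coordinates, $\Theta$ contains a Euclidean ball of radius $\Omega(1/n)$, and $\ln p_x$ is $\mathrm{poly}(n)$-Lipschitz on $\Theta$ for $x\in K$.

The ellipsoid method tests membership in $K^\circ$ to exponential precision from the norm oracle [16]. Log-concave sampling [21] then estimates the mean of $p_x$ within $1/(2n)$ in polynomial time, with failure probability $2^{-\mathrm{poly}(n)}$. Round the input to polynomially many bits, which is harmless by part 1. A union bound over the rounded inputs lets us fix the random bits. ∎

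**Theorem 4.2.** *Fix $\alpha\in(0,1]$ and take any norm on $\mathbb R^n$. Let $\mu_0$ be arbitrary, and let $\mu_1$ be $(\alpha n,\alpha)$-spread with support of diameter at most 1.*

1. *If one-way functions exist, then $(\mu_0,\mu_1)$ hides an $\varepsilon$-robust classifier for every $\varepsilon=o(1)$.*
2. *Under sparse LPN, it hides one for a constant $\varepsilon>0$ depending only on $\alpha$ and $\eta$. If the support of $\mu_0$ has diameter $O(1)$, this classifier is maximally robust.*

*Proof.* Put $k=\alpha n/4$. Take a $(\delta,m)$-code with $k/2\le m\le k$, from Lemma 3.3 with $\delta\to0$ sufficiently slowly, or from Lemma 3.4 with $\delta$ constant. Lemma 3.2 gives a quantizer $Q$ for the images of $\mu_0,\mu_1$ under $\Psi$, with Euclidean radius $\varepsilon'=\frac16\delta^3c_\alpha\sqrt{m/n}$.

Compose $Q$ with the circuit for $\Psi$. To define the couplings, draw $X_b\sim\mu_b$ and then draw $U_b$ conditionally on $\Psi(X_b)$. If $\|z-X_b\|\le\varepsilon'^2/16$, the computed value of $\Psi(z)$ is within $\varepsilon'/2+1/n\le\varepsilon'$ of $\Psi(X_b)$. We thus have an $(\varepsilon'^2/16,\delta,m)$-quantizer for $(\mu_0,\mu_1)$, and Lemma 3.1 applies. ∎

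Properties a–d hold here too. Every norm has distributions satisfying the hypothesis: the uniform measure on $K/2$ does, with $\alpha=1/4$.

## 5 A limit on the hidden radius

The tables of Section 2 reach radius $\Delta/2$ for every $k=\omega(\log n)$. We now show that small circuits must lose the factor $\sqrt{k/n}$, even if both classes may be replaced and the replacements may leave the support. The reason is that one of the two robust regions of any classifier has tiny volume, and a small circuit cannot fit many random points into it.

**Theorem 5.1.** *Let $k$ be an integer with $\omega(\log n)\le k\le n$, and let $n\le S\le2^{o(k)}$. There is a distribution $\mu$ on $[0,1]^n$ that is $(k,\sqrt n/100)$-spread in the Euclidean norm, is samplable in size $\mathrm{poly}(S)$, and has the following properties.*

1. *Some test of size $\mathrm{poly}(S)$ accepts samples of $\mu$ with probability $1-o(1)$. For every task with a $\sqrt k$-robust classifier of size $S$, the same test rejects the samples of one of the two classes with probability $1-o(1)$.*
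2. *If $S$ is superpolynomial, then $(\mu,\mu)$ does not hide a $\sqrt k$-robust classifier.*

*Proof.* Let $R\in[n,2n)$ be a power of two, and let $\Gamma=\{0,\frac1R,\dots,\frac{R-1}R\}^{n-1}$. Let $g:\{0,1\}^k\to\Gamma$ have uniform, $S$-wise independent values. A random polynomial over a binary field gives such a map of size $\mathrm{poly}(S)$. Let $\mu$ be uniform on the points $x_u=(0.u,\,g(u))$, where $0.u$ is read as a binary fraction.

For $u\ne u'$, the probability that $|g(u)-g(u')|\le\sqrt n/50$ is at most the volume of an $(n-1)$-dimensional ball of radius $\sqrt n/50+1$. This volume is at most $8^{-n}$. So with probability $1-o(1)$ no pair is that close, and $\mu$ is spread as claimed.

For a classifier $f$, define
$$A_b=\{w\in\Gamma:\ f=b\text{ on }B((0,w),\sqrt k-2)\}.$$
Replacing grid points by their cells turns $A_0,A_1$ into subsets of the solid cube at distance at least $2\sqrt k-5$. Two subsets of the cube at distance $h$ have volumes whose product is at most $e^{-\pi h^2/2}$. This follows from Gaussian concentration [20], since the uniform measure on the cube is a $(2\pi)^{-1/2}$-Lipschitz image of the standard Gaussian. Hence one of $A_0,A_1$ has density at most $2^{-3k}$ in $\Gamma$. Call it the *light set* of $f$.

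For $n\le s\le S$, the probability that $g$ maps some $s$ distinct strings into a given light set is at most $2^{ks}2^{-3ks}$. There are $2^{O(s\log s)}=2^{o(ks)}$ circuits of size at most $s$. By a union bound we can fix $g$ so that $\mu$ is spread and, for every such $s$ and every such circuit, fewer than $s$ strings map into the light set.

The test with parameter $s$ takes $4s$ samples and truncates each coordinate to $n$ binary places. It accepts if the results are distinct points of the support of $\mu$. It rejects $\mu$ with probability at most $16s^22^{-k}=o(1)$.

Now let $f$ have size at most $s$ and be $\sqrt k$-robust for $(\mathcal D_0,\mathcal D_1)$, and let $A_b$ be its light set. With probability $1-e^{-\Omega(s)}$, more than $s$ of the $4s$ samples from $\mathcal D_b$ are robustly classified. If such a sample truncates to $x_u$, it lies within distance 2 of $(0,g(u))$, so $g(u)\in A_b$. Fewer than $s$ strings $u$ have this property, so the test rejects. Taking $s=S$ proves part 1.

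For part 2, suppose a twin has robust classifiers of polynomial size $s\ge n$. Its samples lie in the support of $\mu$, so the test only needs to check that $4s$ samples are distinct, which is efficient. The test accepts $\mu$ with probability $1-o(1)$. It must therefore reject $\mathcal D^\kappa$ with probability $1-o(1)$ for every key, contradicting the definition of a twin. ∎

Here $\sqrt k=100\,\Delta\sqrt{k/n}$ for $\Delta=\sqrt n/100$. So the radius in part 2 of Theorem 3.5 is optimal up to a constant factor. For the same reason, the linear entropy in Theorem 4.2 cannot be replaced by any $k=o(n)$.
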